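# Solving Monotone Variational Inequalities by Averaging Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank–Wolfe method for monotone variational inequalities, also called generalized fictitious play, keeps a running average of exact best responses. It converges, but on polytopes it can do so at an arbitrarily slow polynomial rate. We introduce Hold-out Frank–Wolfe (HoldFW), which also does nothing but average exact best responses, with learning rates that do not depend on the operator. On every compact convex set of dimension $d$, and for every monotone operator with a Lipschitz Jacobian, HoldFW reaches a gap of order $\widetilde O(\sqrt{d/T})$ after $T$ best responses. We know of no earlier polynomial guarantee in this generality for a scheme of this kind. As a consequence, an unregularized fictitious play has exploitability $\widetilde O(\sqrt{H^3SA/T})$ in smooth monotone mean-field games with $S$ states, $A$ actions and horizon $H$. The algorithm maintains an ensemble of averages with Beta-distributed learning rates, and the member that queries the oracle does not learn from the answer. This makes the dynamics invertible, and in reversed time the discretization errors form a martingale.

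## 1 Introduction

A variational inequality (VI) is given by a compact convex set $K$ and an operator $F$. It asks for a point $z\in K$ such that $\langle F(z),s-z\rangle\ge0$ for all $s\in K$. Monotone VIs cover smooth convex–concave saddle points, traffic equilibria with asymmetric monotone costs, and monotone mean-field games (Lasry and Lions, 2007). In these problems the natural primitive is the *best response* $b(z)\in\arg\min_{s\in K}\langle F(z),s\rangle$, such as a shortest path or an optimal policy. The simplest way to use it is

$$z_{t+1}=(1-w_t)\,z_t+w_t\,b(z_t),\qquad w_t=1/(t+1).\tag{1}$$

For gradients, (1) is the method of Frank and Wolfe (1956) with prescribed steps. For matrix games it is fictitious play (Brown, 1951). Hammond (1984) proposed it for general VIs. It needs no projection, no tuning and no value of $F$.

In continuous time this scheme is well understood. Its gap decays as $1/t$ in matrix games (Harris, 1998), concave–convex games (Hofbauer and Sorin, 2006), monotone population games (Hofbauer and Sandholm, 2009) and monotone mean-field games (Perrin et al., 2020).

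Discrete time is harder because $b$ is discontinuous. Convergence was proved by Robinson (1951) for matrix games, by Hadikhanloo et al. (2022) for monotone population games, and by Hough (2026) for all monotone $C^1$ operators. Hough left rates on polytopes open. The available rates need more structure: a strongly convex set (Gidel et al., 2017; Hough, 2026), strong convex–concavity with weak coupling (Gidel et al., 2017), or coercivity at the solution (Harks, 2026).

Some restriction is unavoidable for (1). The rate $t^{-1/2}$ conjectured by Karlin (1959) already fails in matrix games (Daskalakis and Pan, 2014; Wang, 2025). Abernethy et al. (2026) showed that the exponent can be arbitrarily close to zero, even without ties.

Polynomial rates are known with stronger oracles. One can minimize linear functions other than $F(z)$ over $K$ (Juditsky and Nemirovski, 2016), or regularize the best response (Chen and Mazumdar, 2024). In finite games, exact best responses to a freshly subsampled history have vanishing regret (Li and Tewari, 2018). That argument relies on linearity, which identifies responding to an average with following the leader, and this identification fails for nonlinear $F$. The following question therefore remains.

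> *Can general monotone VIs be solved in polynomially many rounds by averaging exact best responses with prescribed learning rates?*

We answer it positively for operators with a Hölder continuous Jacobian. Our algorithm, HoldFW, keeps $J$ running averages. In each round one of them queries the oracle, and all the *others* move toward the answer with independent random learning rates. Our contributions are the following.

- A high-probability gap bound of order $\widetilde O(\sqrt{d/T})+O(1/J)$ for monotone operators with a Lipschitz Jacobian, on any compact convex set. The bound is affine invariant and extends to all $C^1$ operators through their modulus of continuity.
- An example showing that the term $1/J$ cannot be improved for this algorithm.
- An exploitability bound of order $\widetilde O(\sqrt{H^3SA/T})$ in monotone mean-field games, with no potential structure and no regularization.
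- A duality gap of order $\widetilde O(\sqrt{d/T})$ in continuous concave–convex games, with $J=2$ and no smoothness assumption.

## 2 Setting

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. A set with empty interior is treated inside its affine hull. We use the norm $\|\cdot\|$ whose unit ball is $K-K$, so that $K$ has diameter one. For a matrix $M$ we set $\|M\|=\sup_{\|u\|,\|v\|\le1}\langle u,Mv\rangle$.

**Assumption 1 (Monotonicity).** For all $z,z'\in K$, $\langle F(z)-F(z'),z-z'\rangle\ge0$.

**Assumption 2 (Regularity).** $F$ is $C^1$ on a neighborhood of $K$. For all $z,z'\in K$,

$$\|\nabla F(z)\|\le L,\qquad\|\nabla F(z)-\nabla F(z')\|\le\omega(\|z-z'\|),$$

where $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$.

Every $C^1$ operator satisfies Assumption 2 for some $L$ and $\omega$. Suppose that $K$ has Euclidean diameter $D$ and that $F$ and $\nabla F$ have Euclidean Lipschitz constants $\ell$ and $\ell'$. Then one can take $L=\ell D^2$ and $\omega(r)=\ell'D^3r$.

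**Oracle.** The algorithm sees $F$ only through a Borel map $b:K\to K$ with $b(z)\in\arg\min_{s\in K}\langle F(z),s\rangle$. Any such tie-breaking rule is allowed.

**Gap.** We measure the quality of $z\in K$ by

$$\operatorname{gap}(z)=\max_{s\in K}\langle F(z),z-s\rangle .$$

The gap is nonnegative and vanishes exactly at solutions. We write $g_{\max}=\max_K\operatorname{gap}$.

**Additional notation.** We write $[J]=\{1,\dots,J\}$. The symbol $\widetilde O$ hides factors logarithmic in $d$, $T$, $J$ and $1/\delta$. Appendix A collects the notation of the proofs.

## 3 Hold-out Frank–Wolfe for Variational Inequalities

### 3.1 Concept

**Connection with continuous time.** Along $\dot z=(b(z)-z)/t$, the potential $t\cdot\operatorname{gap}(z)$ has derivative $-\langle b(z)-z,\nabla F(z)(b(z)-z)\rangle\le0$. A discrete step follows one direction while the best response may change. Each change can add a constant to the potential, and the difficulty is to show that these errors sum to much less than $T$.

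**Random learning rates.** We use an ensemble of averages with independent Beta learning rates, a technique of Tiapkin et al. (2023). It gives the past targets Dirichlet weights, as in the Bayesian bootstrap (Rubin, 1981). Equivalently, each new answer enters the average with a mass $E\sim\operatorname{Exp}(1)$.

Let $g(r)$ be the slope of the potential after mass $r$ has been added. The error of a step is $\int_0^Eg(r)\,dr-g(0)$. For every bounded measurable $h$, Fubini's theorem gives

$$\mathbb E\int_0^Eh(r)\,dr=\int_0^\infty h(r)e^{-r}dr=\mathbb E\,h(E).\tag{2}$$

Zhang and Cutkosky (2024) use this identity in nonsmooth optimization. Read forward, it concerns the slope at the end of the step, which we do not control. Read backward from a *fixed endpoint*, with $h(r)=g(E-r)$, it says that the error has mean zero.

**Holding out.** To fix the endpoint we must run the dynamics backward. This is impossible for (1) in general, since the symmetric part of $\nabla F$ makes different points merge. HoldFW freezes the member that queries the oracle, much as double Q-learning separates the estimate that selects from the one that evaluates (van Hasselt, 2010).

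The answer can then be recomputed from the new state, so each round is a volume-preserving bijection. Integrating over terminal states costs their log-volume, which is $\widetilde O(d)$ per member. Freezing removes the $J$ diagonal terms from a nonnegative quadratic form with $J^2$ terms, which costs $O(1/J)$.

Volume preservation by alternating updates in games appears in Bailey et al. (2020). Comparing a process with its time reversal is classical (Lyons and Zheng, 1988; Crooks, 1999).

**Prior.** The argument needs a diffuse starting point. We draw it from a law $\nu$ on $K$ with density at most $e^{\Lambda}/\operatorname{vol}(K)$. The uniform law has $\Lambda=0$. On any $K$, the uniform law on a suitable simplex has $\Lambda\le d\log(4d)$. That simplex is found once, independently of $F$, by $O(d^2\log(d+1))$ linear optimizations over $K$ (Lemma 8).

### 3.2 Algorithm

**Algorithm 1 (HoldFW).**

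1. **Input:** ensemble size $J\ge2$, prior $\nu$, budget $T$.
2. Draw $z_0^1,\dots,z_0^J$ independently from $\nu$. Set the counters $n^i=d+1$.
3. For $t=1,\dots,T$:
   - Draw $j_t$ uniformly from $[J]$ and query $s_t=b(z_{t-1}^{j_t})$.
   - Keep $z_t^{j_t}=z_{t-1}^{j_t}$.
   - For each $i\ne j_t$, draw $w_t^i\sim\operatorname{Beta}(1,n^i)$ independently, set $z_t^i=(1-w_t^i)z_{t-1}^i+w_t^is_t$, and increase $n^i$ by one.
4. **Output:** $\bar z_T=\frac1J\sum_iz_T^i$.

The mean learning rate is $1/(n^i+1)$, as in (1). All indices and learning rates can be drawn before the run starts.

### 3.3 Gap bound

Fix $\delta\in(0,1)$ and define

$$\beta=\Lambda+(d+1)\log(9T)+\log(4J/\delta),\qquad\varepsilon=\frac1J+41\sqrt{\frac\beta T}.\tag{3}$$

Our main result is proved in Appendices C and D.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $T\ge27\beta$. With probability at least $1-\delta$,*

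$$\operatorname{gap}(\bar z_T)\le22L\varepsilon+4\,\omega(\varepsilon)+\frac{8g_{\max}\beta}T .$$

*In particular, if $\omega(r)=L'r$, $\Lambda\le d\log(4d)$ and $J=\lceil\sqrt{T/d}\,\rceil$, then*

$$\operatorname{gap}(\bar z_T)=\widetilde O\Big((L+L')\sqrt{d/T}+g_{\max}\,d/T\Big).$$

**Discussion.** The bound involves no strong monotonicity constant and no curvature or facial constant of $K$. If the Jacobian is $\alpha$-Hölder, the rate is $\widetilde O((d/T)^{\alpha/2})$, and the exponent still does not depend on $d$. The theorem concerns HoldFW and not iteration (1), for which such an exponent is ruled out by Abernethy et al. (2026).

The dependence on the ensemble size is sharp for this algorithm.

**Proposition 1.** *Let $J$ be even, $K=[-1,1]$, $\nu$ uniform, and $F(z)=z-c$ with $c=\frac1{2(J-1)}$. With positive probability, $\operatorname{gap}(\bar z_T)\to c$ as $T\to\infty$.*

**Computational complexity.** A round uses one best response and $O(Jd)$ arithmetic operations, and the memory is $O(Jd)$. With a Lipschitz Jacobian, accuracy $\eta$ requires $\widetilde O\big(d(L+L')^2/\eta^2+dg_{\max}/\eta\big)$ rounds. It requires $O(1+(L+L')/\eta)$ members, whatever the dimension.

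## 4 Hold-out Frank–Wolfe for Games

### 4.1 Mean-field games

Consider a population of agents in an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. The initial law and the transitions do not depend on the population. At step $h$, the reward $r_h(x,a,\mu_h)\in[0,1]$ depends on the population's state–action distribution $\mu_h$.

**Assumption 3.** The rewards are $C^2$ in $\mu_h$ near the simplex. On the simplex, their first and second partial derivatives are bounded in absolute value by $L_1$ and $L_2$. For all $h$ and all distributions $m,m'$,

$$\sum_{x,a}\big(r_h(x,a,m)-r_h(x,a,m')\big)\big(m(x,a)-m'(x,a)\big)\le0 .$$

Let $K$ be the polytope of occupancy measures and let $F(\mu)=-(r_h(x,a,\mu_h))_{h,x,a}$. A best response is the occupancy measure of an optimal policy against the frozen population $\mu$. Each $\mu\in K$ is generated by the policy that plays $a$ with probability proportional to $\mu_h(x,a)$. The *exploitability* of that policy is the most that one agent can gain by deviating from it, and it equals $\operatorname{gap}(\mu)$.

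**Corollary 1.** *Under Assumption 3, run HoldFW with the prior of Lemma 8 and $J=\max\{2,\lceil\sqrt{T/d}\,\rceil\}$, where $d=\dim K\ge1$. With probability at least $1-\delta$, the output has exploitability*

$$\widetilde O\Big((L_1+L_2)\sqrt{H^3SA/T}+H^2SA/T\Big).$$

**Discussion.** In potential games, fictitious play is a Frank–Wolfe method for a concave objective and inherits its rates (Geist et al., 2022). For general monotone games, the rate of Perrin et al. (2020) holds in continuous time and does not bound the number of planning problems solved. Corollary 1 bounds that number.

### 4.2 Concave–convex games

Now let $K=\mathcal X\times\mathcal Y$. Let $u:K\to[0,1]$ be continuous, concave in $x$ and convex in $y$. The oracle is any Borel selection of the players' exact best responses,

$$b(x,y)\in\arg\max_{x'}u(x',y)\times\arg\min_{y'}u(x,y').$$

The duality gap is $\operatorname{dgap}(x,y)=\max_{x'}u(x',y)-\min_{y'}u(x,y')$.

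**Theorem 2.** *Run HoldFW with this oracle and any $J\ge2$. If $T\ge27\beta$, then with probability at least $1-\delta$,*

$$\operatorname{dgap}(\bar z_T)\le34\sqrt{\beta/T}.$$

**Discussion.** Hofbauer and Sorin (2006) proved that averaging these best responses with vanishing steps converges, but gave no discrete-time rate. Theorem 2 gives a rate with two members and no Lipschitz assumption. The term $1/J$ is absent because the diagonal terms removed by freezing are zero here. Both results of this section are proved in Appendix E.

## 5 Conclusion

Averaging exact best responses solves smooth monotone VIs in polynomially many rounds on every compact convex set. Exponential masses center the discretization error in reversed time, and holding out the querying member makes the reversal possible. Two questions remain open.

**Bounded ensembles.** Proposition 1 shows that HoldFW needs a growing ensemble. We do not know whether another averaging scheme attains a dimension-free exponent with a bounded number of members.

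**Lipschitz operators.** Our proof compares the Jacobians at different members. We do not know whether a polynomial bound can depend on $L$ alone, without $\omega$.

# Appendix

## A Notation

| Notation | Meaning |
|---|---|
| $z^\circ$ | a fixed point of $K$ |
| $E_t^i$ | exponential mass drawn for member $i$ in round $t$ |
| $\xi_t^i=\mathbf 1\{i\ne j_t\}E_t^i$ | mass actually added |
| $\zeta_t^i=\mathbf 1\{i\ne j_t\}(E_t^i-1)$ | its centered version |
| $\tau_t^i=\tau_0^i+\sum_{k\le t}\xi_k^i$ | total mass of member $i$ |
| $X_t^i=\tau_t^i(z_t^i,1)$ | unnormalized state in $\mathbb R^{d+1}$ |
| $\sum_{i\ne j}$ | sum over ordered pairs of distinct members |

## B Weight Distribution in HoldFW

Let $z_0^i\sim\nu$, $\tau_0^i\sim\operatorname{Gamma}(d+1,1)$, $E_t^i\sim\operatorname{Exp}(1)$ and $j_t\sim\operatorname{Unif}[J]$ all be independent. Define $\pi:\mathbb R^{d+1}\to K$ by $\pi(\tau(z,1))=z$ for $\tau>0$ and $z\in K$, and by $\pi=z^\circ$ elsewhere. Starting from $X_0^i=\tau_0^i(z_0^i,1)$, set

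$$z_t^i=\pi(X_t^i),\qquad s_t=b(z_{t-1}^{j_t}),\qquad X_t^i=X_{t-1}^i+\xi_t^i\,(s_t,1).\tag{4}$$

**Lemma 1.** *The process $(z_t^i)$ in (4) has the law of Algorithm 1. Each $X_0^i$ has a Lebesgue density bounded by $e^\Lambda/\operatorname{vol}(K)$.*

*Proof.* For $i\ne j_t$, recursion (4) is the update of Algorithm 1 with $w_t^i=E_t^i/(\tau_{t-1}^i+E_t^i)$.

Condition on the indices $(j_t)$. If $\tau\sim\operatorname{Gamma}(n,1)$ and $E\sim\operatorname{Exp}(1)$ are independent, then $E/(\tau+E)\sim\operatorname{Beta}(1,n)$ is independent of $\tau+E\sim\operatorname{Gamma}(n+1,1)$. By induction, the successive learning rates of a member have the required laws, and they are independent of each other and of its current mass. Different members use independent variables.

The map $(z,\tau)\mapsto\tau(z,1)$ has Jacobian $\tau^d$. Hence $X_0^i$ has density $\nu(z)e^{-\tau}/d!$, which is at most $e^\Lambda/\operatorname{vol}(K)$. ∎

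All proofs below use construction (4).

## C Proofs for a General Oracle

In this appendix $b:K\to K$ is an arbitrary Borel map and $T\ge27\beta$.

### C.1 Certificates

**Definition 1.** Let $V:K\to[0,V_{\max}]$ and $\psi:K\times K\to[-B,B]$ be Borel. We call $(V,\psi)$ a *certificate* for $b$ if, for all $z,z'\in K$, $\tau>0$ and $a\ge0$,

$$(\tau+a)V(z_a)-\tau V(z)\le\int_0^a\psi(z_r,z')\,dr,\qquad\text{where }z_r=\frac{\tau z+r\,b(z')}{\tau+r}.$$

Thus $\psi(z,z')$ bounds the slope of the potential of a member at $z$ that learns from a query at $z'$. Fix a certificate. The predicted change in round $t$ and the normalized drift are

$$Y_t=\sum_{i:\,i\ne j_t}\psi(z_{t-1}^i,z_{t-1}^{j_t}),\qquad\Gamma_t=\frac1{J^2}\sum_{i\ne j}\psi(z_t^i,z_t^j).$$

The discretization errors are $D_t^{j_t}=0$ and, for $i\ne j_t$,

$$D_t^i=\int_0^{E_t^i}\psi\Big(\pi\big(X_{t-1}^i+r(s_t,1)\big),z_{t-1}^{j_t}\Big)\,dr-\psi(z_{t-1}^i,z_{t-1}^{j_t}).\tag{5}$$

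Write $\mathcal D=\sum_{t\le T}\sum_iD_t^i$. Summing Definition 1 over all updates gives

$$\sum_i\tau_T^iV(z_T^i)\le\sum_i\tau_0^iV(z_0^i)+\sum_{t=1}^TY_t+\mathcal D.\tag{6}$$

### C.2 Concentration

Consider the events

$$\begin{aligned}
\mathcal E^{\rm mass}&=\big\{\forall i:\ \tau_0^i\le2\beta\ \text{ and }\ \tau_T^i\ge T/4\big\},\\
\mathcal E^{\rm conc}&=\Big\{\forall i,\ \forall t\in[\beta,T]\cap\mathbb N:\ \Big|\sum_{k\le t}\zeta_k^i\Big|\le6\sqrt{t\beta}\ \text{ and }\ \Big\|\sum_{k\le t}\zeta_k^i(s_k-z^\circ)\Big\|\le12\sqrt{t\beta}\Big\},\\
\mathcal E^{\rm pick}&=\Big\{\sum_{t=1}^T(Y_t-J\Gamma_{t-1})\le BJ\sqrt{2T\beta}\Big\}.
\end{aligned}$$

**Lemma 2.** *Each of these events has probability at least $1-\delta/4$.*

*Proof.* Since $\Lambda\ge0$, definition (3) gives $e^{-\beta}\le\frac\delta{4J}(9T)^{-(d+1)}$.

*Mass.* We have $\mathbb Ee^{\tau_0^i/2}=2^{d+1}$, so $\mathbb P(\tau_0^i>2\beta)\le2^{d+1}e^{-\beta}$. For fixed $i$, the variables $\xi_t^i$ are i.i.d. with $\mathbb Ee^{-\xi_t^i}=\frac12+\frac1{2J}\le\frac34$. Therefore

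$$\mathbb P(\tau_T^i<T/4)\le e^{T/4}(3/4)^T\le e^{-T/27}\le e^{-\beta}.$$

The total failure probability is at most $J(2^{d+1}+1)e^{-\beta}\le\delta/4$.

*Weighted sums.* The dual unit ball contains a $\frac12$-net $\mathcal N$, in the dual norm, with at most $5^d$ points. It satisfies $\|v\|\le2\max_{p\in\mathcal N}\langle p,v\rangle$ for all $v$.

Given the past and $j_k$, the point $s_k$ is determined and $E_k^i$ is exponential. So Lemma 7 applies with $B=1$, $n=t$ and $x=\beta$ to the sequences $\pm\zeta_k^i$ and $\zeta_k^i\langle p,s_k-z^\circ\rangle$ for $p\in\mathcal N$. The total failure probability is at most $JT(5^d+2)e^{-\beta}\le\delta/4$.

*Indices.* Given the first $t-1$ rounds, $Y_t$ lies in $[-JB,JB]$ and has mean $J\Gamma_{t-1}$. The Azuma–Hoeffding inequality bounds the failure probability by $e^{-\beta}\le\delta/4$. ∎

### C.3 Time reversal

**Lemma 3.** *We have*

$$\mathbb P\Big(\mathcal D>6BJ\sqrt{T\beta}\ \text{ and }\ \max_i\tau_T^i\le9T\Big)\le\delta/4 .$$

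*Proof.* Condition throughout on $j_1,\dots,j_T$, and write $\mathbf E=(E_t^i)_{t,i}$. Formulas (4) and (5) make sense for any initial state $x\in\mathbb R^{J(d+1)}$. They define a Borel function $\mathcal D(x,\mathbf E)$.

*Step 1: the dynamics preserves volume.* For fixed $\mathbf E$, round $t$ is the map $\Theta_t$ that keeps block $j_t$ and sends every other block $x^i$ to

$$x^i+E_t^i\,\big(b(\pi(x^{j_t})),1\big).$$

For each value of the kept block, the other blocks undergo a translation. So $\Theta_t$ is a Borel bijection whose inverse subtracts the same vectors. By Fubini's theorem it preserves Lebesgue measure. The same holds for $\Theta=\Theta_T\circ\dots\circ\Theta_1$.

*Step 2: the errors are backward martingale differences.* Fix a deterministic terminal state $y$. Define $\hat X_T=y$ and $\hat X_{t-1}=\Theta_t^{-1}(\hat X_t)$. This is the trajectory started from $\Theta^{-1}(y)$, and $\hat X_t$ depends only on the masses of rounds $t+1,\dots,T$.

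Since block $j_t$ is kept, the query point of round $t$ is $z'=\pi(\hat X_t^{j_t})$. For $i\ne j_t$ define

$$h_t^i(r)=\psi\Big(\pi\big(\hat X_t^i-r\,(b(z'),1)\big),z'\Big).$$

This function is bounded by $B$ and is determined by $\hat X_t$. Along this trajectory, the substitution $r\mapsto E_t^i-r$ in (5) gives

$$D_t^i=\int_0^{E_t^i}h_t^i(r)\,dr-h_t^i(E_t^i).$$

Reveal the masses one at a time, in decreasing order of $t$ and in any fixed order within a round. The function $h_t^i$ is known before $E_t^i$ is revealed. By (2), $D_t^i$ has conditional mean zero. Also $|D_t^i|\le B(1+E_t^i)$. Lemma 7 with $n=JT$ and $x=J\beta$ yields

$$\mathbb P\Big(\mathcal D(\Theta^{-1}(y),\mathbf E)>6BJ\sqrt{T\beta}\Big)\le e^{-J\beta}\qquad\text{for every }y.\tag{7}$$

*Step 3: integration over terminal states.* Let $C=\{\tau(z,1):z\in K,\ 0<\tau\le9T\}$. Its volume is at most $\operatorname{vol}(K)(9T)^{d+1}$. By Lemma 1, the initial state is independent of $\mathbf E$ and has density at most $p_{\max}=(e^\Lambda/\operatorname{vol}(K))^J$.

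Put $\theta=6BJ\sqrt{T\beta}$. The probability in the statement is at most

$$p_{\max}\,\mathbb E\int\mathbf 1\{\mathcal D(x,\mathbf E)>\theta,\ \Theta(x)\in C^J\}\,dx
=p_{\max}\int_{C^J}\mathbb P\big(\mathcal D(\Theta^{-1}(y),\mathbf E)>\theta\big)\,dy .$$

The equality uses the change of variables $y=\Theta(x)$ from Step 1 and Fubini's theorem. By (7) and (3), the right side is at most

$$\big(e^\Lambda(9T)^{d+1}e^{-\beta}\big)^J=\big(\delta/(4J)\big)^J\le\delta/4.\qquad∎$$

### C.4 Potential bound

Let $\mathcal G=\mathcal E^{\rm mass}\cap\mathcal E^{\rm conc}\cap\mathcal E^{\rm pick}\cap\{\mathcal D\le6BJ\sqrt{T\beta}\}$.

**Proposition 2.** *For every certificate, $\mathbb P(\mathcal G)\ge1-\delta$, and on $\mathcal G$,*

$$\frac1J\sum_iV(z_T^i)\le\frac4T\sum_{t=0}^{T-1}\Gamma_t+32B\sqrt{\frac\beta T}+\frac{8V_{\max}\beta}T .$$

*Proof.* On $\mathcal E^{\rm mass}\cap\mathcal E^{\rm conc}$ we have $\tau_T^i\le2\beta+T+6\sqrt{T\beta}\le9T$. Lemmas 2 and 3 therefore give $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, inequality (6) and $V\ge0$ imply

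$$\frac T4\sum_iV(z_T^i)\le2\beta JV_{\max}+J\sum_{t=0}^{T-1}\Gamma_t+(6+\sqrt2)BJ\sqrt{T\beta}.$$

Divide by $JT/4$. ∎

## D Proofs for Variational Inequalities

Let Assumptions 1 and 2 hold. Monotonicity gives $\langle v,\nabla F(z)v\rangle\ge0$ for all $v\in\mathbb R^d$ at interior points $z$, and by continuity on all of $K$.

### D.1 Certificate

Define

$$\psi(z,z')=\langle F(z),b(z')-b(z)\rangle-\big\langle b(z)-z,\ \nabla F(z)\,(b(z')-z)\big\rangle .$$

**Lemma 4.** *The pair $(\operatorname{gap},\psi)$ is a certificate with $B=2L$. Moreover,*

$$0\le\langle F(z),b(z')-b(z)\rangle\le L\|z-z'\|.\tag{8}$$

*Proof.* The lower bound in (8) is the optimality of $b(z)$. By the optimality of $b(z')$, the middle term is at most $\langle F(z)-F(z'),b(z')-b(z)\rangle\le L\|z-z'\|$. The second term of $\psi$ is at most $L$ in absolute value, so $|\psi|\le2L$.

Let $s=b(z')$ and $\Psi(r)=(\tau+r)\operatorname{gap}(z_r)$, with $z_r$ as in Definition 1. The gap is a maximum of uniformly Lipschitz functions. Hence $\Psi$ is locally Lipschitz and is the integral of its derivative.

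Let $r>0$ be a point where $\Psi$ is differentiable. The $C^1$ function

$$\varphi(q)=(\tau+q)\,\langle F(z_q),z_q-b(z_r)\rangle$$

satisfies $\varphi\le\Psi$, with equality at $q=r$. So $\Psi'(r)=\varphi'(r)$. Since $(\tau+q)\frac{d}{dq}z_q=s-z_q$,

$$\varphi'(r)=\langle F(z_r),z_r-b(z_r)\rangle+\langle\nabla F(z_r)(s-z_r),z_r-b(z_r)\rangle+\langle F(z_r),s-z_r\rangle=\psi(z_r,z').\qquad∎$$

### D.2 Drift

Let $c_t=\frac1t\sum_{k\le t}s_k$ for $t\ge1$, and let $c_0=z^\circ$. The spread of the ensemble is $\rho_t=\frac1J\sum_i\|z_t^i-c_t\|$, which is at most one.

**Lemma 5.** *For every $t$, $\ \Gamma_t\le L/J+4L\rho_t+\omega(\rho_t)$.*

*Proof.* Drop the index $t$. Put $M=\nabla F(c)$, $v_i=b(z^i)-c$ and $r_i=\|z^i-c\|$.

Consider the second term of $\psi(z^i,z^j)$. Replacing $\nabla F(z^i)$ by $M$ changes it by at most $\omega(r_i)$. Replacing $b(z^i)-z^i$ by $v_i$, and then $b(z^j)-z^i$ by $v_j$, changes it by at most $Lr_i$ each time. Together with (8), this gives

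$$\psi(z^i,z^j)\le-\langle v_i,Mv_j\rangle+L(r_i+r_j)+2Lr_i+\omega(r_i).$$

By monotonicity,

$$-\sum_{i\ne j}\langle v_i,Mv_j\rangle=-\Big\langle\sum_iv_i,\ M\sum_iv_i\Big\rangle+\sum_i\langle v_i,Mv_i\rangle\le JL .$$

Sum the previous bound over $i\ne j$, divide by $J^2$, and apply Jensen's inequality to $\omega$. ∎

**Lemma 6.** *On $\mathcal G$, $\ \rho_t\le1/J+20\sqrt{\beta/t}$ for all $1\le t\le T$.*

*Proof.* The claim is trivial for $t<\beta$, so let $t\ge\beta$. Fix a member $i$, and let $m^i$ be the number of rounds $k\le t$ with $j_k=i$. By (4),

$$\tau_0^i(z_t^i-z_0^i)+\sum_{k\le t}\xi_k^i(z_t^i-s_k)=0 .$$

Since $1-\xi_k^i=\mathbf 1\{j_k=i\}-\zeta_k^i$, it follows that

$$t(z_t^i-c_t)=\sum_{k\le t:\,j_k=i}(z_t^i-s_k)-\tau_0^i(z_t^i-z_0^i)-(z_t^i-z^\circ)\sum_{k\le t}\zeta_k^i+\sum_{k\le t}\zeta_k^i(s_k-z^\circ).$$

On $\mathcal G$, the right side has norm at most $m^i+2\beta+18\sqrt{t\beta}\le m^i+20\sqrt{t\beta}$. Average over $i$ and use $\sum_im^i=t$. ∎

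### D.3 Gap bound

*Proof of Theorem 1.* Work on the event $\mathcal G$ for the certificate of Lemma 4. Lemma 6 gives $\rho_T\le\varepsilon$ and

$$\frac1T\sum_{t=0}^{T-1}\rho_t\le\frac1T+\frac1J+40\sqrt{\frac\beta T}\le\varepsilon .$$

By Lemma 5 and Jensen's inequality, $\frac1T\sum_{t<T}\Gamma_t\le L/J+4L\varepsilon+\omega(\varepsilon)$. Apply Proposition 2 with $B=2L$. Since $4L/J+64L\sqrt{\beta/T}\le4L\varepsilon$,

$$\frac1J\sum_i\operatorname{gap}(z_T^i)\le20L\varepsilon+4\omega(\varepsilon)+\frac{8g_{\max}\beta}T .$$

It remains to pass to the ensemble mean. For every $s\in K$,

$$\langle F(\bar z_T),\bar z_T-s\rangle=\frac1J\sum_i\langle F(\bar z_T),z_T^i-s\rangle\le\frac1J\sum_i\Big(\operatorname{gap}(z_T^i)+L\|z_T^i-\bar z_T\|\Big).$$

Because $\frac1J\sum_i\|z_T^i-\bar z_T\|\le2\rho_T\le2\varepsilon$, the first claim follows. For $J=\lceil\sqrt{T/d}\,\rceil$ we have $J\ge2$ and $1/J\le\sqrt{\beta/T}$, and $\beta=\widetilde O(d)$. This gives the second claim. ∎

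*Proof of Proposition 1.* Here $b(z)=-1$ for $z>c$ and $b(z)=1$ for $z<c$. Let $\sigma_i=1$ for $i\le J/2$ and $\sigma_i=-1$ otherwise. The random walk

$$W_t^i=\sigma_i\sum_{k\le t}\xi_k^i(-\sigma_{j_k}-c)$$

has i.i.d. increments with mean $(1-\sigma_i/2)/J>0$, so its infimum is finite almost surely. Choose $m$ such that the event $\{W_t^i>-m\text{ for all }i,t\}$ has positive probability. The event $\{\sigma_i\tau_0^i(z_0^i-c)>m\text{ for all }i\}$ is independent of it and also has positive probability.

On the intersection, induction on $t$ shows that $s_t=-\sigma_{j_t}$ and

$$\sigma_i\tau_t^i(z_t^i-c)=\sigma_i\tau_0^i(z_0^i-c)+W_t^i>0 .$$

By the law of large numbers, $z_t^i\to\sigma_i/(J-1)$ almost surely on this event. Hence $\bar z_t\to0$, and $\operatorname{gap}(0)=c$. ∎

## E Proofs for Games

*Proof of Corollary 1.* Assumption 3 makes $F$ monotone. Every $v\in K-K$ satisfies $\|v_h\|_1\le2$ at each step $h$. So Assumption 2 holds on the affine hull of $K$ with $L=4HL_1$ and $\omega(r)=8HL_2r$. Also $g_{\max}\le H$ and $d\le HSA$. If $T\ge27\beta$, apply Theorem 1. Otherwise the exploitability is at most $H\le27H\beta/T$. ∎

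*Proof of Theorem 2.* For $s=(x',y')$ and $z=(x,y)$, let $\Phi(s,z)=u(x',y)-u(x,y')$. This function is bounded by one in absolute value, is convex in $z$, and satisfies $\Phi(s,z)=-\Phi(z,s)$. Moreover,

$$\operatorname{dgap}(z)=\max_{s}\Phi(s,z)=\Phi(b(z),z),$$

so $\operatorname{dgap}$ is continuous and convex with values in $[0,1]$.

We claim that $\psi(z,z')=\Phi(b(z),b(z'))$ makes $(\operatorname{dgap},\psi)$ a certificate. The function $\Psi(r)=(\tau+r)\operatorname{dgap}(z_r)$ is the perspective of a convex function restricted to a half-line. It is therefore convex and continuous on $[0,\infty)$, and is the integral of its left derivative.

For $0\le q<r$ we have $(\tau+r)z_r=(\tau+q)z_q+(r-q)b(z')$. Convexity of $\Phi(b(z_r),\cdot)$ gives

$$\Psi(r)\le(\tau+q)\,\Phi(b(z_r),z_q)+(r-q)\,\psi(z_r,z')\le\Psi(q)+(r-q)\,\psi(z_r,z').$$

So the left derivative of $\Psi$ at $r$ is at most $\psi(z_r,z')$, which proves the claim.

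By antisymmetry, $\Gamma_t=0$ for all $t$. Proposition 2 with $B=V_{\max}=1$ and the convexity of $\operatorname{dgap}$ give

$$\operatorname{dgap}(\bar z_T)\le32\sqrt{\beta/T}+8\beta/T\le34\sqrt{\beta/T},$$

where the last step uses $T\ge27\beta$. ∎

## F Deviation Inequality and Technical Lemma

**Lemma 7.** *Let $D_1,\dots,D_n$ be martingale differences with $|D_k|\le B(1+E_k)$, where $E_k\sim\operatorname{Exp}(1)$ conditionally on the past. For $0<x\le n$,*

$$\mathbb P\Big(\sum_kD_k>6B\sqrt{nx}\Big)\le e^{-x}.$$

*Proof.* We may assume $B>0$. For $E\sim\operatorname{Exp}(1)$,

$$\mathbb E\big[(1+E)^2e^{(1+E)/4}\big]=e^{1/4}\Big(\tfrac43+\tfrac{32}9+\tfrac{128}{27}\Big)<14 .$$

Let $0\le\lambda\le1/(4B)$. Since $e^y\le1+y+\frac12y^2e^{|y|}$, the conditional expectation of $e^{\lambda D_k}$ is at most $1+7\lambda^2B^2\le e^{7\lambda^2B^2}$. Markov's inequality with $\lambda=\sqrt{x/n}/(4B)$ bounds the probability by $\exp(\frac7{16}x-\frac32x)\le e^{-x}$. ∎

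**Lemma 8.** *With $O(d^2\log(d+1))$ linear optimizations over $K$, one can find a simplex $\Delta\subseteq K$ whose uniform law has $\Lambda\le d\log(4d)$.*

*Proof.* We use the barycentric spanners of Awerbuch and Kleinberg (2008). Given a compact set spanning $\mathbb R^n$, their algorithm makes $O(n^2\log n)$ linear optimizations over it. It returns $n$ points of the set such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

Apply it to $K\times\{1\}$, and let $\Delta$ be the simplex on the resulting points $p_0,\dots,p_d\in K$. The last coordinate forces the coefficients to sum to one. Hence

$$K\subseteq p_0+\sum_{k=1}^d[-2,2]\,(p_k-p_0),$$

and $\operatorname{vol}(K)\le4^d\,d!\operatorname{vol}(\Delta)\le(4d)^d\operatorname{vol}(\Delta)$. ∎
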